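\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\DOQ}{D_{\mathrm{OQ}}}

\begin{document}

\title{Birkhoff-von Neumann Switches with One Spare Port: Output-Queued Delay in Heavy Traffic by Deflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deflection-compensated Birkhoff-von Neumann switch runs a fixed periodic schedule and sends overflow packets through the fabric again. We ask what deflection can achieve when the crossbar has one more port than the traffic uses. We consider $N$ independent bursty inputs, each receiving at most one packet per slot, with a known positive traffic matrix that loads all $N$ ports to $\rho\to1$. The buffers for overflow packets are unbounded. If every virtual circuit is given less capacity than its traffic, and the overflow is deflected through the spare port, then the mean delay exceeds that of an output-queued switch by only $O(\log\frac1{1-\rho})$. No on-line scheduler, speedup or exchange of state is needed. The same bound is attainable with in-order delivery, except for uniform traffic with a single spare port, where we obtain any delay ratio above one. With $1\le H<N$ spare ports sharing a buffer, the least mean occupancy of the line cards, over all periodic schedules and all causal lossless stable policies, is $(\kappa+o(1))\ln\frac1{1-\rho}$, and we determine $\kappa$. With no spare port and uniform traffic, every such schedule and policy has asymptotically at least $N/(8\pi)$ times the output-queued delay.
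\end{abstract}

\section{Introduction}\label{intro}
\IEEEPARstart{T}{he} output-queued (OQ) switch has the least possible backlog, but each of its memories must accept $N$ packets in a slot. An input-queued crossbar runs its memories at the line rate, and usually pays for this by computing a matching in every slot. The Birkhoff-von Neumann (BvN) switch \cite{LeeLam,CCH} avoids that computation by repeating a fixed list of permutations. Its virtual circuits (VCs) are then isolated from one another. Under uniform load $\rho$ near one, its delay is of order $N/(1-\rho)$, against $1/(1-\rho)$ for the OQ switch.

Zhang, Ye, Lee, Yan and Hu \cite{DBvN} proposed to reduce this isolation by deflection. In their D-BvN switch, a packet that finds its virtual output queue (VOQ) full waits in a throttle buffer. It crosses the fabric on a token that another VC leaves free, and re-enters through a feedback link. Under an ideal deflection approximation, they obtain a required VOQ size of order $b/(1-\rho)$, where $b$ is the burstiness.

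In that design all ports are loaded, so the tokens available for deflection vanish as $\rho\to1$. The tokens of a port without traffic, however, are always free. In this paper we ask how much one such port is worth. It adds only a fraction $1/N$ to the fabric, and adds nothing to the rate at which a loaded port can send or receive. We show that it nevertheless removes the whole factor $N$ from the heavy-traffic delay.

\subsection{Previous work on output-queued performance and resource pooling}
A crossbar with speedup two can emulate an OQ switch exactly by computing stable matchings \cite{CGMP}. The load-balanced switch \cite{CLJ} needs neither a scheduler nor the traffic matrix, and a frame-based version is within an additive constant of the OQ mean delay \cite{Kes}. It sends every packet through a fabric twice, and so doubles the switching capacity.

Without speedup, the heavy-traffic backlog under maximum weight matching is known for arrivals that are i.i.d.\ over time \cite{MS,HM}, with error $O(\log\frac1{1-\rho})$ \cite{HVM}. When each input receives at most one packet per slot, the leading term is the OQ value. Recent batching policies \cite{AW} address the different regime in which $N$ grows. All these policies choose the connection patterns from the state of the queues.

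Two ingredients of our design have earlier sources. Dedicated recirculation ports go back to the Starlite switch \cite{HK}, whose fabric is self-routing. Logarithmic thresholds that keep servers from idling are a standard tool for resource pooling \cite{BW,TW}. The closest work in spirit is that of Tsitsiklis and Xu \cite{TX}. They show that centralizing a small fraction of the capacity of a many-server system changes its delay from order $1/(1-\rho)$ to order $\log\frac1{1-\rho}$. Spencer, Sudan and Xu \cite{SSX} give the exact logarithmic constant for a single queue that may divert jobs at a limited rate.

In \cite{TX,SSX}, a diverted job needs no further service from a bottleneck. In a switch, a deflected packet must still pass through its own nearly saturated input and output, and it can do so only on tokens fixed in advance.

\subsection{Approach of this paper}
BvN and D-BvN switches give each VC at least its mean rate. We give each VC strictly less, and point the remaining tokens of every port at the spare port. This has two effects:
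\begin{itemize}
\item Every VOQ is overloaded, so a VOQ of logarithmic size almost never wastes a token.
\item The fluctuations of all VCs of an output pass into their overflow, which merges into one queue at the spare port. This queue plays the role of the output queue.
\end{itemize}

The paper is organized as follows. Section \ref{overview} gives the traffic model, assumed throughout, and the deflection procedure. Section \ref{model} analyzes the buffers. Section \ref{delay} proves that the mean delay is within $O(\log\frac1{1-\rho})$ of the OQ delay, and then treats re-sequencing. Section \ref{minimum} determines the least possible line-card occupancy to first order, and shows that a delay ratio of order $N$ is unavoidable under uniform traffic without a spare port. Section \ref{conclusion} concludes. Two calculations are placed in the appendices.

\section{Preliminaries and Overview}\label{overview}
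The crossbar has $N\ge2$ \emph{external} ports, or line cards, and $H<N$ \emph{spare} ports, which carry no traffic of their own. Each output has a feedback link to the input of the same port. The spare ports share one \emph{relay buffer} and are jointly denoted by the index $0$. In the main case $H=1$, this buffer makes at most one write and one read per slot.

A \emph{schedule} is a periodic sequence of permutations of the $N+H$ ports. A connection from input $i$ to output $k$ is a \emph{token} $(i,k)$, and carries at most one packet. Its long-run rate is $c_{ik}$. The switch starts empty, arrivals precede transmissions in each slot, and queues are measured at the ends of slots. A packet is \emph{delivered} when it reaches its own output.

The traffic is specified by a doubly stochastic $N\times N$ matrix $P=[p_{ik}]$ with positive entries, a burstiness $b\ge1$, and a load $\rho=1-\delta\in(0,1)$. We make the following assumptions:
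\begin{itemize}
\item Each external input $i$ has a current destination. It is drawn from row $i$ of $P$ at time $0$, and redrawn from that row with probability $1/b$ in every slot.
\item In every slot, one packet for the current destination arrives with probability $\rho$.
\item All these random choices are independent.
\end{itemize}
Traffic is \emph{uniform} if all $p_{ik}=1/N$. The indicator $X_{ik}(t)$ that input $i$ points to $k$ is an on-off Markov chain. It turns off and on with probabilities
\[
\alpha=(1-p_{ik})/b,\qquad \beta=p_{ik}/b,
\]
so $b=1/(\alpha+\beta)$ as in \cite{DBvN}. Unlike in \cite{DBvN}, the VCs of one input are dependent, because they share a line. We write $\cF_t$ for the history up to slot $t$.

Call a schedule \emph{under-provisioned} if $c_{ik}<p_{ik}$ for all external $i,k$. Any rational numbers satisfying
\begin{equation}
0\le c_{ik}<p_{ik},\qquad g:=N-\sum_{i,k=1}^Nc_{ik}\le H\label{feas}
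\end{equation}
are the rates of such a schedule. To see this, spread the deficit of each row and column evenly over the spare ports, and give each pair of spare ports the rate $(1-g/H)/H$. The resulting matrix is rational and doubly stochastic, so it has a periodic BvN decomposition.

For an under-provisioned schedule there are constants $\sigma$ and $\mu\ge1$ such that, for all external $i,k$ and all $s\le t$,
\begin{align}
|S_{ik}(s,t]-c_{ik}(t-s)|&\le\sigma,\label{sigma}\\
S_{0k}(s,t]&\le\mu\,(S_{i0}(s,t]+1).\label{mu}
\end{align}
Here $S_{ik}(s,t]$ counts the tokens $(i,k)$ in slots $s+1,\dots,t$. The period will do for both constants.

The deflection procedure uses VOQs of sizes $K_{ik}$ and a throttle buffer TB$_i$ at each external input. All of these are first-in first-out (FIFO). The throttle and relay buffers are unbounded, and $K_{ik}=0$ if $c_{ik}=0$.
\begin{itemize}[\IEEEsetlabelwidth{Step 3}]
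\item[Step 1] A packet arriving at $i$ for $k$ joins VOQ$_{ik}$ if there is room, and otherwise \emph{overflows} into TB$_i$.
\item[Step 2] An external token $(i,k)$ serves VOQ$_{ik}$, and is \emph{wasted} if that queue is empty. A token $(i,0)$ moves the head of TB$_i$, if any, to the relay buffer, where it is available from the next slot.
\item[Step 3] A token $(0,k)$ delivers an available packet for $k$ from the relay buffer, if there is one.
\end{itemize}
This is the mechanism of \cite{DBvN}, restricted to free tokens that lead to a spare port. Every decision is local, and no packet is deflected twice.

We use the following notation:
\begin{description}[\IEEEsetlabelwidth{$A,F,W$}\IEEEusemathlabelsep]
\item[$A,F,W$] arrivals, overflows and wasted tokens of a VC
\item[$Q_{ik},B_i$] lengths of VOQ$_{ik}$ and TB$_i$
\item[$K$] the largest $K_{ik}$
\item[$T_k,T$] undelivered packets for output $k$, and in total
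\item[$M$] undelivered packets held at external ports
\item[$O_k$] backlog of output $k$ in the OQ switch
\end{description}
A dot in a subscript denotes a sum over external ports. A bar denotes a long-run mean, $\bar Z=\limsup_n\frac1n\sum_{t\le n}\E Z(t)$. Put
\[
\Pi_k(s,t]=A_{\cdot k}(s,t]-(t-s).
\]
Then $O_k(t)=\max_{s\le t}\Pi_k(s,t]$, and $T_k\ge O_k$ under every policy. Following Little's law, the mean delays are
\[
D=\bar T/(N\rho),\qquad \DOQ=\textstyle\sum_k\bar O_k/(N\rho).
\]
Unless stated otherwise, asymptotic notation refers to $\delta\to0$ with $N,H,P,b$ fixed. Constants in upper bounds may also depend on the schedule.

\section{Queueing Model of the Switch}\label{model}
For a nonnegative process $Z$, write $\|Z\|\le a$ if $\E e^{Z(t)/a}\le4$ for all $t$. By convexity these bounds add under sums, and they imply $\E Z(t)\le2a$. If $\|Z_i\|\le a$ for $i=1,\dots,n$ and $0<y\le a$, then
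\begin{equation}
\E\max_{i,\,s\le t}\,[Z_i(s)-y(t-s)]\le a\ln\frac{8na}{y}.\label{max}
\end{equation}
Indeed, if $Z^*$ is the maximum, summing over $i$ and $s$ gives $\E e^{Z^*/a}\le4n/(1-e^{-y/a})\le8na/y$, and Jensen's inequality applies.

\subsection{Analysis of an overloaded VOQ}
Fix a VC and omit its indices. Conservation of packets gives
\begin{equation}
F(s,t]=A(s,t]-S(s,t]+W(s,t]+Q(s)-Q(t).\label{bal}
\end{equation}
Call a pair $\theta,u>0$ \emph{admissible} if, with $z=1-\rho(1-e^{-\theta})$,
\begin{equation}
\begin{split}
e^{c\theta}(1-\beta+\beta zu)&\le1,\\
e^{c\theta}(\alpha+(1-\alpha)zu)&\le u.
\end{split}\label{adm}
\end{equation}
Equivalently, $\E[u^{X(t)}e^{\theta(c-A(t))}\mid\cF_{t-1}]\le u^{X(t-1)}$. Appendix \ref{pair} shows that
\begin{equation}
0<c/p\le\rho(1-2b\theta)\label{suff}
\end{equation}
guarantees an admissible pair $(\theta,u)$ with $1/2\le u\le2$.

\begin{lemma}\label{waste}
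Let $(\theta,u)$ be admissible, let $0<\eta\le1$, and let
\begin{equation}
L\ge e^{\theta\sigma}\max(u,1/u)\max(1,1/\theta).\label{L}
\end{equation}
If the VOQ size is at least $\theta^{-1}\ln(12L/\eta)$, then
\[
V(t)=\max_{s\le t}\,[W(s,t]-\eta(t-s)]
\]
satisfies $\|V\|\le7L$.
\end{lemma}
\begin{IEEEproof}
In this proof $K\ge1$ is the size of the given VOQ. By (\ref{sigma}), adding a constant to $S(0,t]-ct$ gives a function $d(t)\in[0,\sigma]$. Put $\Gamma=e^{\theta\sigma}\max(u,1/u)$ and
\[
\Phi(t)=\frac{u^{X(t)}e^{-\theta(Q(t)+d(t))}}{\max(1,u)}\in(0,1].
\]
Let $\Phi'(t)=\Phi(t)e^{\theta(W(t)-F(t))}$. By (\ref{bal}) and (\ref{adm}),
\[
\E[\Phi'(t)\mid\cF_{t-1}]\le\Phi(t-1).
\]
Waste and overflow cannot occur in the same slot. If $W(t)=1$, then $Q(t)=0$ and $\Phi(t)\ge1/\Gamma$. If $F(t)=1$, then $Q(t)\ge K-1$. In every case, therefore,
\[
\Phi'(t)-\Phi(t)\ge(e^\theta-1)\bigl(W(t)/\Gamma-e^{-\theta K}\bigr).
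\]
Sum over $m=\lceil e^{\theta K}\rceil$ slots after $s$. The conditional mean of the left side is at most $\Phi(s)\le1$, so
\begin{equation}
\E\bigl[W(s,s+m]\mid\cF_s\bigr]\le\Gamma(1/\theta+me^{-\theta K})\le3L.\label{window}
\end{equation}

We now apply the argument of Khas'minskii \cite{Kh}. With $x=1/(6L)$, expand
\[
(1+x)^{W(s,s+m]}=\sum_{j\ge0}x^j\sum_{t_1<\dots<t_j}W(t_1)\cdots W(t_j),
\]
where the times range over the window. Condition successively at $t_{j-1},\dots,t_1,s$ and use (\ref{window}). The inner sum then has conditional mean at most $(3L)^j$, and the whole expression has conditional mean at most $2$. Hence $\E(1+x)^{W(s,t]}\le2^j$ whenever $t-s\le jm$.

Finally,
\[
V(t)\le\max_{j\ge1}\,\bigl[W((t-jm)^+,t]-\eta m(j-1)\bigr].
\]
Since $\eta m\ge2/x$, we have $(1+x)^{\eta m}\ge4$. Thus $\E(1+x)^{V(t)}\le\sum_{j\ge1}2^j4^{1-j}=4$. The lemma follows from $\ln(1+x)\ge1/(7L)$.
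\end{IEEEproof}

\subsection{Analysis of the throttle and relay buffers}
Let $I_i(s,t]$ count the slots with no arrival at input $i$, and put
\[
R_i(t)=\max_{s\le t}\,[W_{i\cdot}(s,t]-I_i(s,t]],\qquad R=\max_iR_i.
\]
The next lemma holds on every sample path.

\begin{lemma}\label{path}
(a) For every external input $i$,
\[
Q_{i\cdot}(t)+B_i(t)\le K_{i\cdot}+R_i(t).
\]
(b) Fix an output $k$ and a set $J$ of inputs, and call the overflow packets from $J$ to $k$ \emph{marked}. Suppose that Step 3 delivers a marked packet whenever one is available. Then for each $t$ there is $v\le t$ such that all marked packets undelivered at $t$ arrived after slot $v$, and their number satisfies
\begin{equation}
\begin{split}
G(t)\le{}&\sum_{i\in J}F_{ik}(v,t]-S_{0k}(v,t]\\
&+\mu\,(NK+R(v)+2).
\end{split}\label{G}
\end{equation}
\end{lemma}
\begin{IEEEproof}
(a) We have $B_i(t)=\max_{s\le t}[F_{i\cdot}(s,t]-S_{i0}(s,t]]$. Input $i$ has exactly one token in each slot. By (\ref{bal}), the expression in brackets therefore equals
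\[
W_{i\cdot}(s,t]-I_i(s,t]+Q_{i\cdot}(s)-Q_{i\cdot}(t),
\]
and $Q_{i\cdot}(s)\le K_{i\cdot}$.

(b) Let $r\le t$ be the last slot in which a token $(0,k)$ carried no marked packet. If there is no such slot, take $v=0$. Otherwise, every marked packet undelivered at the end of slot $r$ was in a throttle buffer when the transmissions of that slot began. If there is no such packet, take $v=r$. In both cases (\ref{G}) holds even without its last term.

In the remaining case, let the oldest such packet have arrived in slot $v+1$ at input $i$. Each token $(i,0)$ in slots $v+1,\dots,r-1$ served one of the $B_i(v)$ packets ahead of it. Thus $S_{i0}(v,r]\le B_i(v)+1$, and by (\ref{mu}) and (a),
\[
S_{0k}(v,r]\le\mu\,(NK+R(v)+2).
\]
Every token $(0,k)$ in $(r,t]$ delivers a marked packet that arrived after $v$. Hence $G(t)\le\sum_{i\in J}F_{ik}(v,t]-S_{0k}(r,t]$, which gives (\ref{G}).
\end{IEEEproof}

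Part (a) explains why the throttle buffer stays short, although it is almost critically loaded. While one VC of an input bursts, the others receive nothing and their VOQs drain. The bursts therefore cancel, except for wasted tokens.

\section{End-to-End Delay and Re-sequencing}\label{delay}
\subsection{Comparison with the output-queued switch}
Let $\tilde A_{ik}(s,t]=A_{ik}(s,t]-\rho p_{ik}(t-s)$, and define
\[
f_k^\pm(y)=\lim_{t\to\infty}\E\max_{s\le t}\,[\pm\tilde A_{\cdot k}(s,t]-y(t-s)].
\]
The expectation increases with $t$ by stationarity, and $\bar O_k=f_k^+(\delta)$. We need the following version of Kingman's bound \cite{King}, proved in Appendix \ref{oq}.

\begin{lemma}\label{king}
For $0<y\le1$,
\[
|f_k^\pm(y)-\nu_k/(2y)|\le2Nb,
\]
where $\nu_k=\rho^2(2b-1)(1-\sum_ip_{ik}^2)+\rho\delta\le2b$. Also, for fixed $y>0$, each process $\max_{s\le t}[\pm\tilde A_{ik}(s,t]-y(t-s)]$ has $\|\cdot\|$ bounded uniformly in $\rho$.
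\end{lemma}

In particular, $\DOQ=\Theta(1/\delta)$.

\begin{theorem}\label{main}
Consider an under-provisioned schedule. Suppose that each VC with $c_{ik}>0$ has an admissible pair $(\theta_{ik},u_{ik})$, and that $L$ satisfies (\ref{L}) for all of them. For $0<\epsilon\le1/2$, give these VCs the sizes
\begin{equation}
K_{ik}=\left\lceil\frac1{\theta_{ik}}\ln\frac{24NL}{\epsilon\delta}\right\rceil.\label{K}
\end{equation}
Then
\begin{equation}
\bar M\le\sum_{i,k}K_{ik}+16N^2L,\label{Mup}
\end{equation}
and, for any order of service in the relay buffer,
\begin{equation}
\begin{split}
0\le\rho(D-\DOQ)\le{}&\frac{2b\epsilon}{\delta}+4Nb\\
&+13\mu NL\ln\frac{128\mu N^2L}{\epsilon\delta}.
\end{split}\label{Dup}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{waste} with $\eta=\epsilon\delta/(2N)$. A VC with $c_{ik}=0$ has $V_{ik}=0$. Since $N\eta\le\delta/2$,
\[
R_i(t)\le V_{i\cdot}(t)+\max_{s\le t}\,[\delta(t-s)/2-I_i(s,t]].
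\]
The variables $I_i(t)$ are i.i.d.\ Bernoulli with mean $\delta$, and $\E e^{\delta/2-I_i(t)}\le1$. By the supermartingale maximal inequality in reversed time, the last maximum exceeds $x$ with probability at most $e^{-x}$. Hence $\|R_i\|\le7NL+2\le8NL$, and Lemma \ref{path}(a) gives (\ref{Mup}).

Next apply Lemma \ref{path}(b) with $J$ the set of all inputs, so that $T_k=Q_{\cdot k}+G$. Output $k$ has one token in each slot. By (\ref{bal}), for some $v\le t$,
\begin{equation}
T_k(t)\le\Pi_k(v,t]+W_{\cdot k}(v,t]+\mu R(v)+2\mu(NK+1).\label{key}
\end{equation}
Using $W_{\cdot k}(v,t]\le V_{\cdot k}(t)+N\eta(t-v)$ and $2N\eta=\epsilon\delta$, we get
\begin{align*}
T_k(t)\le{}&\max_{s\le t}\,[\tilde A_{\cdot k}(s,t]-(1-\epsilon)\delta(t-s)]\\
&+\mu\max_{i,\,s\le t}\,[R_i(s)-(N\eta/\mu)(t-s)]\\
&+V_{\cdot k}(t)+2\mu(NK+1).
\end{align*}
By Lemma \ref{king} and $1/(1-\epsilon)\le1+2\epsilon$, the first line has mean at most $\bar O_k+2b\epsilon/\delta+4Nb$.

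Let $\ell>6$ be the logarithm in (\ref{Dup}). By (\ref{max}), the second line has mean at most $8\mu NL\ell$. Since $K\le L\ell+1$, the third has mean at most $\mu NL(2\ell+17)\le5\mu NL\ell$. Averaging over $k$ proves (\ref{Dup}).
\end{IEEEproof}

\begin{corollary}\label{cor}
(a) For every fixed under-provisioned schedule, VOQs of size $O(\log(1/\delta))$ give
\[
D=\DOQ+O(\log(1/\delta)).
\]
Such schedules exist with one spare port.

(b) For uniform traffic, $H=1$ and $\delta\le1/(2N)$, a schedule of period $N^2$ with VOQs of size $\lceil4bN\ln(288bN^2/\delta^2)\rceil$ gives
\[
D\le\DOQ+CbN^2\ln(b/\delta),
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{IEEEproof}
Take $\epsilon=\delta$. In (a), a fixed small $\theta$ satisfies (\ref{suff}) for all VCs with $c_{ik}>0$ and all $\rho$ near one, so $L=O(1)$. Existence follows from (\ref{feas}).

In (b), slot $jN+i$, for $0\le j<N$ and $1\le i\le N$, uses the cyclic shift by $j$ with one change. Input $i$ is connected to the spare output, and the spare input is connected to output $i+j\pmod N$.

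Each VC has $N-1$ tokens per period, so $c/p=1-1/N$ and we may take $\sigma=N$. Each block of $N$ slots has exactly one token $(i,0)$ for every $i$ and one token $(0,k)$ for every $k$, so we may take $\mu=2$. Condition (\ref{suff}) holds with $\theta=1/(4bN)$, and (\ref{L}) holds with $L=12bN$. Substitute in (\ref{Dup}) and use $N\le1/\delta$.
\end{IEEEproof}

\subsection{Delay with in-order delivery}
Re-sequencing could undo this gain. A small fraction of the packets waits a long time in the relay buffer, and later packets of the same VCs must wait for them. We prevent this by concentrating the long waits in VCs that have little or no direct capacity.

For each output $k$, choose one \emph{carrier} VC $(j(k),k)$. In Step 3, serve the carrier in FIFO order, and only when no other packet for $k$ is available. Put
\[
\chi=\max_k\,c_{j(k)k}/p_{j(k)k}.
\]
A packet is \emph{released} once it and all earlier packets of its VC have been delivered. Released packets queue for the output line, which sends one per slot. Let $D_{\mathrm{seq}}$ be the mean delay until departure on that line.

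\begin{theorem}\label{order}
For a fixed under-provisioned schedule with $\chi\le1/6$ and the VOQ sizes of Corollary \ref{cor}(a),
\[
D_{\mathrm{seq}}\le(1+18\chi)\DOQ+O(\log(1/\delta)).
\]
For $H\ge1$, the schedule and carriers can be chosen with $\chi=0$, unless $H=1$ and the traffic is uniform. In that case $\chi$ can be arbitrarily small.
\end{theorem}
\begin{IEEEproof}
Choose the smallest entry of each column of $P$ as its carrier. These entries have sum at most one, with equality only for uniform traffic. Condition (\ref{feas}) can be met with carrier ratios at most $\chi$ whenever $(1-\chi)\sum_kp_{j(k)k}<H$. This proves the last two assertions.

Call a process \emph{tame} if $\|\cdot\|=O(1)$. Below, $Z$ denotes a tame process that may change from line to line. The processes $V_{ik}$ and $R$ are tame, as are those in the last sentence of Lemma \ref{king}. So is $\max_{s\le t}[R(s)-y(t-s)]$ for fixed $y>0$, by the proof of (\ref{max}).

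Fix $k$, write $j=j(k)$, and let $Y(t)$ count the unreleased packets for $k$. By (\ref{sigma}), a packet stays in a VOQ for $O(K)$ slots.

\emph{1) VCs other than the carrier.} Apply Lemma \ref{path}(b) with $J=\{i:i\ne j\}$. From $G\ge0$ and (\ref{bal}),
\begin{align*}
(p_{jk}-c_{jk})(t-v)\le{}&\sum_{i\ne j}\tilde A_{ik}(v,t]+W_{\cdot k}(v,t]\\
&+\mu R(v)+O(K).
\end{align*}
For small $\delta$, each of the first three terms on the right is at most $\frac14(p_{jk}-c_{jk})(t-v)+Z(t)$. Hence $t-v\le O(K)+Z(t)$. All undelivered packets of these VCs thus arrived in the last $O(K)+Z(t)$ slots. The same then holds for their unreleased packets, whose number is at most $O(K)+Z(t)$.

\emph{2) The carrier.} Let its oldest undelivered packet, if any, have arrived in slot $v+1$. The carrier then has $A_{jk}(v,t]$ unreleased packets. If the oldest is in the VOQ, this number is $O(K)$. Otherwise, FIFO service gives $F_{jk}(v,t]\le T_k(t)$, and by (\ref{bal}),
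\[
A_{jk}(v,t]\le T_k(t)+\chi p_{jk}(t-v)+\sigma+K.
\]
For $\rho\ge3/4$, Lemma \ref{king} gives $p_{jk}(t-v)\le2A_{jk}(v,t]+Z(t)$. Put $\gamma=2\chi/(1-2\chi)\le3\chi\le1/2$. Combining the two parts,
\begin{equation}
Y(t)\le(1+\gamma)T_k(t)+O(K)+Z(t).\label{Y}
\end{equation}

\emph{3) The output line.} The number of packets for $k$ that have not departed by $t$ is $\max_{s\le t}[Y(s)+\Pi_k(s,t]]$. By (\ref{key}) and (\ref{Y}), it is at most $O(K)$ plus the maximum over $v\le s\le t$ of
\[
\Pi_k(v,t]+\gamma\Pi_k(v,s]+2W_{\cdot k}(v,t]+2\mu R(v)+Z(s).
\]
Here $2N\eta=\delta^2$. By Lemma \ref{waste} and (\ref{max}), the last three terms total at most $3\delta^2(t-v)$ plus a variable, the same for all $v,s$, of mean $O(\log(1/\delta))$. Also,
\begin{align*}
\Pi_k(v,s]\le{}&\delta(t-v)+[\tilde A_{\cdot k}(v,t]-\delta(t-v)/2]\\
&+[-\tilde A_{\cdot k}(s,t]-\delta(t-s)/2].
\end{align*}
Up to $O(\log(1/\delta))$, the mean number is therefore at most
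\[
f_k^+\bigl((1-\gamma-3\delta)\delta\bigr)+\gamma f_k^+(\delta/2)+\gamma f_k^-(\delta/2).
\]
By Lemma \ref{king}, this is at most $(1+6\gamma)\bar O_k+O(1)$.
\end{IEEEproof}

Theorem \ref{order} concerns the mean over all packets. The $N$ carriers bear almost all of the waiting in the relay buffer.

\section{Minimum Buffer Requirement}\label{minimum}
We now allow any periodic schedule, which may depend on $\rho$, and any \emph{feasible policy}. Such a policy is causal, does not drop, copy or code packets, and is stable in the sense that $\E T(t)=o(t)$. It may observe the whole switch, use unbounded buffers, and deflect a packet any number of times through any ports. Let $M^*(\rho)$ be the infimum of $\bar M$ over all these schedules and policies.

\subsection{A bound for all deflection policies}
Call a packet \emph{fresh} until it first crosses the fabric. Let $q_{ik}$ be the mean number of fresh packets of VC $(i,k)$. Let $w_{ik}$ be the rate of tokens $(i,k)$ that do not carry one of them. We take these averages along a sequence of horizons on which they all converge. We may assume $\bar M<\infty$, and then $\sum q_{ik}\le\bar M$.

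\begin{lemma}\label{conv}
For every schedule and feasible policy, with sums over external pairs,
\[
\sum c_{ik}\ge N-H,\quad\sum w_{ik}\le2N\delta,\quad c_{ik}\le p_{ik}+w_{ik}.
\]
Moreover, for each VC and every integer $m\ge1$,
\begin{equation}
mw_{ik}\ge\E(c_{ik}m-q_{ik}-U_m)^+,\label{jensen}
\end{equation}
where $U_m$ has the law of $X_{ik}(1)+\dots+X_{ik}(m)$ given $X_{ik}(0)=1$.
\end{lemma}
\begin{IEEEproof}
At most $H$ external inputs are connected to spare outputs in a slot, which gives the first bound. The third holds because fresh packets of the VC arrive at rate $\rho p_{ik}$.

First crossings of packets occur at rate $N\rho$. Hence the tokens of external inputs that carry no first crossing have rate $N\delta$. Likewise, the tokens of external outputs that make no delivery have rate $N\delta$. A token $(i,k)$ in neither class carries a fresh packet of VC $(i,k)$. This proves the second bound.

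Let $Q^\circ(s)$ count the fresh packets of the VC at time $s$. In $(s,s+m]$, at least
\[
\bigl(S_{ik}(s,s+m]-Q^\circ(s)-A_{ik}(s,s+m]\bigr)^+
\]
of its tokens carry none of its fresh packets. Since $1-\alpha\ge\beta$, the on-off chain is monotone. Given $\cF_s$, the arrivals in this window are therefore stochastically at most $U_m$. The function $y\mapsto\E(y-U_m)^+$ is convex. Taking expectations, averaging over $s$ and applying Jensen's inequality gives (\ref{jensen}).
\end{IEEEproof}

\subsection{The exact logarithmic constant}
For a given VC, let $e^{\Lambda(\theta)}$ be the Perron root of
\[
\begin{pmatrix}1-\beta&\beta e^{-\theta}\\ \alpha&(1-\alpha)e^{-\theta}\end{pmatrix}.
\]
Thus $\Lambda(\theta)=\lim_m m^{-1}\ln\E e^{-\theta U_m}$. This function is analytic and convex, with $\Lambda(0)=0$, $\Lambda'(0)=-p$ and $\Lambda\ge\ln(1-\beta)$. It is not linear, and so is strictly convex.

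Hence $-\Lambda(\theta)/\theta$ decreases continuously from $p$ to $0$ on $(0,\infty)$. Let $\theta(c)$ be its inverse. The characteristic equation shows that $\theta(c)$ satisfies
\begin{equation}
\frac{\beta}{1-e^{-c\theta}}-\frac{\alpha}{e^{(1-c)\theta}-1}=1.\label{root}
\end{equation}
Put $\phi_{ik}(c)=1/\theta(c)$, with $\phi_{ik}(0)=0$ and $\phi_{ik}(p_{ik})=\infty$. Define
\[
\kappa=\min\Bigl\{\sum\phi_{ik}(c_{ik}):0\le c_{ik}\le p_{ik},\ \sum c_{ik}\ge N-H\Bigr\}.
\]
For $1\le H<N$ we have $0<\kappa<\infty$.

\begin{theorem}\label{exact}
For $1\le H<N$,
\[
\lim_{\rho\to1}\frac{M^*(\rho)}{\ln(1/\delta)}=\kappa.
\]
For every $\zeta>0$, Steps 1--3 on a schedule independent of $\rho$ achieve both $\bar M\le(\kappa+\zeta)\ln(1/\delta)$ for small $\delta$ and $D/\DOQ\to1$. For uniform traffic, $\kappa=N^2/\theta\bigl((N-H)/N^2\bigr)$.
\end{theorem}
\begin{IEEEproof}
\emph{1) Upper bound.} A minimizer has all $c_{ik}<p_{ik}$, so it can be approximated from above by rational rates satisfying (\ref{feas}). For each VC with $c>0$, choose $\theta$ slightly below $\theta(c)$. Then $c\theta+\Lambda(\theta)<0$.

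The Perron vector $(1,u)$ satisfies (\ref{adm}) strictly at $\rho=1$, and hence also for $\rho$ near one. Apply Theorem \ref{main} with $L=O(1)$ and $\epsilon=1/\ln(1/\delta)$. This gives $K_{ik}\sim\theta_{ik}^{-1}\ln(1/\delta)$ and $D-\DOQ=o(1/\delta)$, as required.

\emph{2) Lower bound.} Take any sequence of schedules and feasible policies with $\delta\to0$. It suffices to treat subsequences on which all rates converge, say $c_{ik}\to c^*_{ik}$. By Lemma \ref{conv}, the limit is feasible in the definition of $\kappa$. We show for each VC that
\begin{equation}
\liminf q_{ik}/\ln(1/\delta)\ge\phi_{ik}(c^*_{ik}).\label{goal}
\end{equation}

We may assume $c^*_{ik}>0$. Fix $0<c<c^*_{ik}$ and $0<a<1$, and put
\[
\theta=\theta(c),\qquad x=-\Lambda'(\theta),\qquad\xi=(c^*_{ik}-c)/3.
\]
Strict convexity gives $x<c$. We use the large deviation principle for finite irreducible Markov chains \cite[Thm.~3.1.2]{DZ}. It states that $U_m/m$ has rate function $y\mapsto\sup_\vartheta[-\vartheta y-\Lambda(\vartheta)]$, whose value at $x$ is $\theta(c-x)$. Consequently, with
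\[
m=\left\lfloor\frac{a\ln(1/\delta)}{\theta(c-x)}\right\rfloor,
\]
we have $\Pr\{U_m<(x+\xi)m\}\ge\delta^{a+o(1)}$.

Eventually $c_{ik}\ge c+2\xi$. If also $q_{ik}\le(c-x)m$, then (\ref{jensen}) gives $w_{ik}\ge\xi\delta^{a+o(1)}$. For small $\delta$ this contradicts $w_{ik}\le2N\delta$. Hence the left side of (\ref{goal}) is at least $a/\theta(c)$. Let $a\uparrow1$ and $c\uparrow c^*_{ik}$.

\emph{3) Uniform traffic.} The common function $\phi$ is the inverse of the increasing concave function $y\mapsto-y\Lambda(1/y)$. It is thus increasing and convex, and the equal rates $(N-H)/N^2$ are optimal.
\end{IEEEproof}

Global information and repeated deflections therefore do not improve the leading term. The backlog of order $1/\delta$, which no switch can avoid, is kept in the relay buffer.

\subsection{Comparison with switches without a spare port}
\begin{theorem}\label{none}
Let $H=0$ and let the traffic be uniform. For any periodic schedules and feasible policies,
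\[
\liminf_{\rho\to1}\frac{D}{\DOQ}\ge\frac{N}{8\pi}.
\]
\end{theorem}
\begin{IEEEproof}
Let $q$ be the average of $q_{ik}$ over the $N^2$ VCs. The average of $c_{ik}$ is $1/N$, and that of $w_{ik}$ is at most $2\delta/N$. Averaging (\ref{jensen}) and using convexity,
\[
q\ge\E(m/N-U_m)^+-2\delta m/N.
\]
The on-off chain has asymptotic variance $\nu=(2b-1)(N-1)/N^2$. The central limit theorem and the bound $\E(U_m-m/N)^2=O(m)$ give $\E(m/N-U_m)^+\sim\sqrt{\nu m/(2\pi)}$. Choosing $m\sim\nu N^2/(32\pi\delta^2)$ yields
\[
\bar T\ge N^2q\ge(1-o(1))\frac{\nu N^3}{16\pi\delta}.
\]
By Lemma \ref{king}, $\sum_k\bar O_k\sim\nu N^2/(2\delta)$.
\end{IEEEproof}

The constant $1/(8\pi)$ has not been optimized. Under the present traffic model, the bound applies in particular to the procedure of \cite{DBvN} with unbounded throttle buffers, whenever that procedure is stable.

\section{Conclusion}\label{conclusion}
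Under uniform heavy traffic, a periodic crossbar whose ports are all loaded has a delay ratio to output queueing that is at least linear in $N$, however it deflects packets. With one spare port the limiting ratio is one. It is attained by under-provisioning every VC and applying a local overflow rule, and the same rule minimizes line-card occupancy to first order.

These are heavy-traffic results for a known traffic matrix. The explicit bound of Corollary \ref{cor}(b) is small relative to $\DOQ$ only when $N^2\delta\ln(b/\delta)$ is small. We leave open whether the logarithmic excess delay is necessary, and what spare ports achieve in large switches at moderate load.

\appendices
\section{An Explicit Admissible Pair}\label{pair}
Assume (\ref{suff}), so that $b\theta<1/2$. Put $y=b\theta c/p\le b\theta$ and $u=(1-y)/z$. Since $e^{-\theta}\le z\le1$, we have $1/2\le u\le2$.

As $\beta y=c\theta$, the first inequality of (\ref{adm}) reads $e^{c\theta}(1-c\theta)\le1$, which holds. The second is equivalent to
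\[
ze^{c\theta}\bigl(1+\alpha y/(1-y)\bigr)\le1.
\]
Now $\ln z\le-\rho\theta(1-\theta/2)$, and
\[
c\theta+\frac{\alpha y}{1-y}\le\frac{(\alpha+\beta)y}{1-y}=\frac{\theta c/p}{1-y}.
\]
It therefore suffices that $c/p\le\rho(1-\theta/2)(1-y)$. The right side is at least $\rho(1-2b\theta)$, so this follows from (\ref{suff}).

\section{Analysis of the Output Queue}\label{oq}
We prove Lemma \ref{king}. Since $\E[X(t)\mid\cF_{t-1}]=(1-1/b)X(t-1)+p/b$ for each VC, the variables
\[
\Delta_{ik}(t)=A_{ik}(t)-\rho p_{ik}+\rho(b-1)\bigl(X_{ik}(t)-X_{ik}(t-1)\bigr)
\]
are stationary martingale differences. They satisfy $|\Delta_{ik}(t)|\le b$ and $|\Delta_{ik}(s,t]-\tilde A_{ik}(s,t]|\le b$.

For martingale differences $\Delta$ bounded by $a$, Hoeffding's lemma with $\lambda=y/a^2$ gives
\[
\E e^{\lambda(\Delta(s,t]-y(t-s))}\le e^{-\lambda y(t-s)/2}.
\]
Summing over $s$ bounds an exponential moment of
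\[
Z(t)=\max_{s\le t}\,[\Delta(s,t]-y(t-s)]
\]
in terms of $a$ and $y$ only. With $\Delta=\pm\Delta_{ik}$, this proves the second assertion.

For the first, take $\Delta=\pm\Delta_{\cdot k}$ and $a=Nb$. Then $\E\Delta(t)^2$ is the asymptotic variance of $A_{\cdot k}$. A VC has variance $\rho p(1-\rho p)$ and covariance $\rho^2p(1-p)(1-1/b)^j$ at lag $j\ge1$. Summing over lags and over the independent inputs gives $\E\Delta(t)^2=\nu_k$.

Write $Z(t)=Z(t-1)+\Delta(t)-y+\Upsilon(t)$, where $0\le\Upsilon(t)\le Nb+1$ and $Z(t)\Upsilon(t)=0$. The moments of $Z$ are bounded in $t$. Averaging the increments of $Z$ and of $Z^2$ thus gives
\[
\bar\Upsilon=y,\qquad 2y\bar Z=\nu_k+y^2-\overline{\Upsilon^2}.
\]
Since $0\le\overline{\Upsilon^2}\le(Nb+1)y$, we get $|\bar Z-\nu_k/(2y)|\le Nb$. Together with $|f_k^\pm(y)-\bar Z|\le Nb$, this completes the proof.

\end{document}
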